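\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ep}{\varepsilon}
\newcommand{\av}{^{(\alpha)}}

\title{\bf Undecidability in Linear-Quadratic Stackelberg Mean Field Games with Arbitrary Weights or Arbitrary Teams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad Under Riccati solvability hypotheses, Cong, Shi and Wang obtained exact decentralized equilibria of a linear-quadratic Stackelberg mean field (MF) model with any number of equally weighted followers, who either all compete or all cooperate. We show that two natural extensions lead to undecidable problems, for constant rational matrices of one fixed, large dimension. First, if the state average has arbitrary nonnegative real weights, no algorithm decides whether an equilibrium exists for every population size and every weight vector. This holds even when the equal-weight game is uniquely solvable, and its followers' Riccati equations are solvable, for every population size. Second, if equally weighted followers are divided into competing teams, no algorithm decides whether a single team gives the leader the least cost over all population sizes and divisions. This holds even for noise-free models in which every division has a unique equilibrium. Two positive results complement these limits. A monotonicity inequality characterizes the cost matrices that give unique solvability for all weights, dynamics and horizons. For equal weights and rational data, the exceptional population sizes can be computed, and their number is bounded in terms of the state dimension alone.

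\vspace{2mm}
\noindent{\bf Keywords:}\quad Stackelberg game, mean field games and teams, weighted state average, decentralized control, undecidability, Hilbert's tenth problem

\vspace{2mm}
\noindent{\bf Mathematics Subject Classification:}\quad 49N80, 91A65, 93E20, 49N10, 03D35

\section{Introduction}

{\it MF games}, due to Lasry and Lions \cite{LL} and Huang et al.\ \cite{HMC}, describe many agents who interact through an average. Bensoussan et al.\ \cite{BSYY} studied the {\it linear-quadratic} (LQ) case and showed that unique solvability can fail at particular horizons. Huang et al.\ \cite{HCM} treated cooperating agents, and Moon and Ba\c{s}ar \cite{MB} treated a population that responds to a leader. In a finite population, the strategies of these works are approximate equilibria or optima.

Exact solutions become available when each agent may use only its own initial state and noise. Wang et al.\ \cite{WZFL} formulated such games with a weighted state average. They solved the case of equal weights and the case of one dominant agent, subject to Riccati conditions. Cong, Shi and Wang \cite{CSW} named the technique the {\it de-aggregation method} and applied it to a leader facing $N$ followers who all compete or all cooperate. Their game theorem assumes, for the given $N$, that a Riccati equation is solvable, and their Remark 2.1 proposes general nonnegative weights. A spectral uniqueness condition for an equal-weight tracking game appears in \cite{CR}. These conditions are checked one population at a time. We ask whether a finite test on the coefficients can settle all populations at once.

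Undecidable problems are known in control \cite{BT}, and in symmetric games with temporal-logic objectives and a variable number of players \cite{BMV}. The results closest to our method concern polynomial inequalities. Adapting an argument of Hatami and Norine \cite{HN}, Acevedo et al.\ \cite{ABDR} proved that nonnegativity in all numbers of variables is undecidable for symmetric functions in several groups of variables. Debus and Schabert \cite{DS} proved the same for one group. We are not aware of a corresponding result for LQ games with constant coefficients. There the equilibrium equations are linear, all followers share the same matrices, and a follower's equation depends only affinely on its own weight.

In this paper, we show that these equations can nevertheless evaluate an arbitrary polynomial in certain symmetric statistics of the weights, up to an explicit factor. Two difficulties arise. A follower accounts for its own effect on the average, so each coupling matrix comes with its transpose, and a one-way circuit cannot be inserted directly. In addition, a differential game has infinitely many time modes, any of which may be singular. We resolve the first difficulty by writing the matrix of a circuit as a quotient of two positive definite matrices. We resolve the second with dynamics that have one rational time mode, separated from the others by a spectral gap.

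Our contributions are the following.

$\bullet$ For rational data in a fixed dimension, existence of an equilibrium for all population sizes and all real weight vectors is undecidable (Theorem \ref{thm:main}). This is so even if the followers' Riccati hypothesis of \cite{CSW} holds for every $N$. The first population size at which solvability fails has no computable bound.

$\bullet$ With equal weights, it is undecidable whether some division of some population into teams is better for the leader than a single team (Theorem \ref{thm:team}). The models used are noise-free and uniquely solvable for every division.

$\bullet$ The solvability question becomes decidable if one also quantifies over the dynamics and horizon (Theorem \ref{thm:mono}), or if one keeps rational data and equal weights (Theorem \ref{thm:equal}).

Section 2 states the problems. Section 3 gives the two decidable cases. Sections 4 and 5 treat weighted games and divisions into teams. Section 6 contains two scalar examples, and Section 7 concludes.

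We write $\|\cdot\|$ for Euclidean, $L^2$ and operator norms, and $\|x\|_Q^2=\langle Qx,x\rangle$. The set of weight vectors is $\W_N=\{\alpha\in[0,1]^N:\sum_i\alpha_i=1\}$, and $x\av=\sum_{i=1}^N\alpha_ix_i$. A bar denotes expectation.

\section{Problem formulation}

We use the model of \cite{CSW} with the weights of its Remark 2.1. States lie in $\R^n$, controls lie in $\R^m$, and
\begin{equation}\label{state}
\begin{aligned}
dx_0&=(A_0x_0+B_0u_0+f_0)\,dt+D_0\,dW_0, & x_0(0)&=\xi_0,\\
dx_i&=(Ax_i+Bu_i+f)\,dt+D\,dW_i, & x_i(0)&=\xi_i,\quad 1\le i\le N.
\end{aligned}
\end{equation}
For $\alpha\in\W_N$, the leader and the followers have costs
\begin{align}
J_0&=\frac12\E\int_0^T\Big[\|x_0-\Gamma_0x\av-\eta_0\|_{Q_0}^2+\|u_0\|_{R_0}^2\Big]dt,\label{J0}\\
J_i&=\frac12\E\int_0^T\Big[\|x_i-\Gamma x\av-\Gamma_1x_0-\eta\|_Q^2+\|u_i\|_R^2\Big]dt.\label{Ji}
\end{align}
The matrices are constant, and $f_0,f,\eta_0,\eta$ are continuous deterministic functions. Agent $i$, $0\le i\le N$, chooses from the set $\mathscr U_{d,i}$ of square-integrable controls adapted to $\sigma(\xi_i,W_i(s),s\le t)$. The following assumptions hold throughout.

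\noindent{\bf (A1)} The initial states are independent and square integrable, and $\xi_1,\dots,\xi_N$ have a common law with mean $\bar\xi$.

\noindent{\bf (A2)} The scalar Brownian motions $W_0,\dots,W_N$ and the initial states are mutually independent.

\noindent{\bf (A3)} $Q,Q_0\ge0$ and $R,R_0>0$.

We study two problems. In both, the leader first commits to $u_0$.

\noindent{\bf (PW)}: Given $\alpha\in\W_N$, the followers play a Nash equilibrium in the sets $\mathscr U_{d,i}$.

\noindent{\bf (PT)}: All weights equal $1/N$, and the followers are partitioned into teams of sizes $N_1,N_2,\dots$. Each team chooses its members' controls $u_i\in\mathscr U_{d,i}$ to minimize the sum of their costs. The teams play a Nash equilibrium.

Problem (PG) of \cite{CSW} is (PW) with equal weights, which is also (PT) with teams of size one. Problem (PS) of \cite{CSW} is (PT) with a single team.

\begin{definition}
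A problem is {\rm well posed} if the followers have exactly one equilibrium for each $u_0\in\mathscr U_{d,0}$, and the resulting cost of the leader has exactly one minimizer.
\end{definition}

Let $(Lu)(t)=\int_0^te^{A(t-s)}Bu(s)\,ds$. This is a compact operator between $L^2$ spaces.

\begin{definition}
A weight vector $\alpha$ is {\rm regular} if the deterministic system
\begin{equation}\label{hom}
Ru_i+L^*(I-\alpha_i\Gamma)^\top Q\big(Lu_i-\Gamma Lu\av\big)=0,\qquad 1\le i\le N,
\end{equation}
has only the zero solution in $L^2$.
\end{definition}

The next lemma is the de-aggregation argument of \cite{WZFL,CSW} in operator form.

\begin{lemma}\label{lem:red}
For each $u_0$, the followers' equilibria in {\rm(PW)} correspond one to one to the solutions of
\begin{equation}\label{mean}
R\bar u_i+L^*(I-\alpha_i\Gamma)^\top Q\big(\bar x_i-\Gamma\bar x\av-\Gamma_1\bar x_0-\eta\big)=0\quad\text{for all }i.
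\end{equation}
The problem is well posed if and only if $\alpha$ is regular. The same holds for {\rm(PT)}, where $i$ now indexes the teams, $\alpha_i=N_i/N$, and $\bar u_i$ is the common mean control of the members of team $i$.
\end{lemma}

\begin{proof}
Write $u_i=\bar u_i+\tilde u_i$ and $x_i=\bar x_i+\tilde x_i$. The processes $\tilde x_0,\dots,\tilde x_N$ are centered and independent, so
\[
J_i=\bar J_i+\frac12\E\int_0^T\Big[\|(I-\alpha_i\Gamma)\tilde x_i\|_Q^2+\|\tilde u_i\|_R^2+\sum_{j\ne0,i}\alpha_j^2\|\Gamma\tilde x_j\|_Q^2+\|\Gamma_1\tilde x_0\|_Q^2\Big]dt,
\]
where $\bar J_i$ is \eqref{Ji} evaluated at the means. The second term has a unique minimizer $\tilde u_i$, which does not depend on any other control. The first term is strictly convex in $\bar u_i$, with stationarity condition \eqref{mean}.

The linear part of \eqref{mean} is \eqref{hom}, an invertible operator plus a compact one. If $\alpha$ is not regular, \eqref{mean} never has exactly one solution. If $\alpha$ is regular, the Fredholm alternative gives a unique solution, which is continuous and affine in $u_0$. Then $J_0$ is a continuous, uniformly convex quadratic function of $u_0$, and it has a unique minimizer.

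In (PT), the centered part of a team's cost again separates into uniformly convex individual problems. The mean part is uniformly convex and invariant under permutations of the team. Its minimizer therefore assigns all members the same mean control. On such controls it equals $N_i\bar J_i$, computed with the weights $N_j/N$.
\end{proof}

\section{Two decidable cases}

\subsection{Arbitrary weights and arbitrary dynamics}

Consider the condition
\begin{equation}\label{M}
Q(I-\Gamma)+(I-\Gamma)^\top Q\ge0.
\end{equation}
It is the LQ form of the weak monotonicity used for limiting MF games in \cite{Ahuja}. It also governs every finite weighted population.

\begin{theorem}\label{thm:mono}
Fix $Q\ge0$ and $\Gamma$. Every weight vector is regular, for all choices of $m,A,B,R>0$ and $T$, if and only if \eqref{M} holds. In that case {\rm(PW)} and {\rm(PT)} are always well posed.
\end{theorem}

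\begin{proof}
Assume \eqref{M}. Put $\Sigma=R+L^*QL$, $G=\Sigma^{-1}L^*Q\Gamma L$ and $H=L^*\Gamma^\top Q\Gamma L-G^*\Sigma G$. Then
\[
\|Lu-\Gamma Lw\|_Q^2+\|u\|_R^2=\|u-Gw\|_\Sigma^2+\|w\|_H^2.
\]
Taking $u=Gw$ shows that $H\ge0$. With $C_i=I-\alpha_iG$, system \eqref{hom} becomes
\begin{equation}\label{opfoc}
C_i^*\Sigma(u_i-Gu\av)+\alpha_iHu\av=0.
\end{equation}
Let $U=I-G$. Since $\Sigma U=R+L^*Q(I-\Gamma)L$, the operator $U$ is coercive for the inner product $\langle\Sigma\cdot,\cdot\rangle$. Hence $C_i=(1-\alpha_i)I+\alpha_iU$, its inverse, and $\Psi=\sum_i\alpha_i^2C_i^{-1}$ are coercive and invertible.

Multiply \eqref{opfoc} by $\alpha_i(C_i^*)^{-1}$ and sum over $i$. This gives $\Sigma Uu\av+\Psi^*Hu\av=0$. Pair this identity with $v=\Psi^{-1}u\av$, and put $v_i=C_i^{-1}v$. We obtain
\[
\sum_i\alpha_i^2\Big[(1-\alpha_i)\langle\Sigma Uv_i,v_i\rangle+\alpha_i\|Uv_i\|_\Sigma^2\Big]+\|u\av\|_H^2=0.
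\]
Thus $v_i=0$ whenever $\alpha_i>0$. So $v=0$ and $u\av=0$, and \eqref{opfoc} gives $u_i=0$ for all $i$.

Conversely, suppose $b^\top Q(I-\Gamma)b<0$. For large $N$ we have $b^\top(I-\Gamma/N)^\top Q(I-\Gamma)b=-c^2$ with $c>0$. Take $A=0$, $B=b$, $R=1$ and $T=\pi/(2c)$. Then $u_i(t)=\cos ct$ solves \eqref{hom} with equal weights.
\end{proof}

\subsection{Equal weights and rational data}

Call $N$ {\it exceptional} if (PG) with $N$ followers is not well posed. We use the Lindemann--Weierstrass theorem: the exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers \cite[Theorem 1.4]{Baker}. Transcendence theorems are a familiar tool in decision problems for linear differential equations; see \cite{COW}.

\begin{theorem}\label{thm:equal}
If $A,B,Q,R,\Gamma$ and $T$ are rational, there are at most $c(n)$ exceptional population sizes, where $c(n)$ depends only on $n$. An algorithm computes all of them from the data.
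\end{theorem}

\begin{proof}
Put $z=1/N$ and
\[
M_1(z)=(I-z\Gamma)^\top Q(I-\Gamma),\qquad M_2(z)=(I-z\Gamma)^\top Q.
\]
System \eqref{hom} splits into equations $Ru+L^*M_j(z)Lu=0$. The case $j=1$ governs the average of the controls. For $N\ge2$, the case $j=2$ governs their differences. Such an equation has a nonzero solution exactly when
\begin{equation}\label{bvp}
\frac{d}{dt}\begin{bmatrix}x\\ \psi\end{bmatrix}=\mathbb A_j(z)\begin{bmatrix}x\\ \psi\end{bmatrix},\qquad
\mathbb A_j(z)=\begin{bmatrix}A&-BR^{-1}B^\top\\-M_j(z)&-A^\top\end{bmatrix},
\end{equation}
has a nonzero solution with $x(0)=0$ and $\psi(T)=0$. Equivalently, the lower right $n\times n$ minor $\Delta_j(z)$ of $e^{T\mathbb A_j(z)}$ vanishes. Since $M_1(1)\ge0$ and $M_2(0)\ge0$, neither $\Delta_j$ is identically zero.

Fix $j$ and pass to the $n$th exterior power. Then $\Delta_j(z)=b^\top e^{\mathcal H(z)}b$, where $b$ is a coordinate vector and $\mathcal H(z)$ is a matrix of order $d=\binom{2n}{n}$, affine in $z$ with rational coefficients. For rational $z$, let $\mathcal H=\mathcal S+\mathcal N$ be the decomposition into commuting semisimple and nilpotent parts, and let $\mathcal P_\mu$ be the spectral projections of $\mathcal S$. In
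\[
\Delta_j(z)=\sum_\mu e^\mu\,b^\top\mathcal P_\mu e^{\mathcal N}b,
\]
the exponents and coefficients are algebraic. By Lindemann--Weierstrass, the sum vanishes only if every coefficient does. A Vandermonde argument gives the finite test
\begin{equation}\label{test}
\Delta_j(z)=0\iff b^\top\mathcal S^ke^{\mathcal N}b=0\quad\text{for }0\le k<d.
\end{equation}

Now compute the decomposition over the field $\QQ(z)$. Let $\chi$ be the monic squarefree part of the characteristic polynomial. The semisimple part is reached from $\mathcal H$ by at most $d$ Newton steps $X\mapsto X-\chi(X)\chi'(X)^{-1}$. Let $Z$ be the finite set consisting of the poles of $\mathcal S(z)$ and the zeros of the discriminant of $\chi$. Outside $Z$, this decomposition specializes to that of $\mathcal H(z)$.

At least one of the rational functions $b^\top\mathcal S(z)^ke^{\mathcal N(z)}b$, $k<d$, is nonzero, because $\Delta_j\not\equiv0$. Every rational zero of $\Delta_j$ is a zero of that function or lies in $Z$. We list these candidates and apply \eqref{test} to each. The functions involved arise from entries of degree at most one by a number of field operations bounded in terms of $d$. Their degrees, and hence the number of candidates, are therefore bounded in terms of $n$.
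\end{proof}

\section{LQ Stackelberg MF games with weights}

We use the following consequence of the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}. There are fixed integers $r\ge3$ and $d\ge1$ such that no algorithm decides whether a polynomial $p\in\mathbb Z[k_3,\dots,k_r]$ of degree at most $d$ has a zero in nonnegative integers. We call such a zero a {\it root}. We may and do assume $p(0)\ne0$.

\subsection{Counting the followers}

The equilibrium equations will depend on the weights through the function
\begin{equation}\label{omega}
\omega_\alpha(v)=\sum_i\frac{\alpha_i^2v}{1-\alpha_i+\alpha_iv}.
\end{equation}
Direct computation gives
\begin{equation}\label{omega2}
1-\omega_\alpha(v)=\sum_i\frac{\alpha_i(1-\alpha_i)}{1-\alpha_i+\alpha_iv},\qquad
\omega_\alpha'(v)=\sum_i\frac{\alpha_i^2(1-\alpha_i)}{(1-\alpha_i+\alpha_iv)^2}.
\end{equation}
Set $\ell=4r+3$. For $1\le l\le\ell$, put $v_l=1-l/(8\ell)$ and $\omega_l=\omega_\alpha(v_l)$. Then $0<\omega_l\le1$, with equality exactly when some $\alpha_i=1$. For a function $F$ of $(\omega_1,\dots,\omega_\ell)$, we write $F(\alpha)$ for its value at these numbers.

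\begin{lemma}\label{lem:count}
From $p$ one can compute $F\in\QQ[\omega_1,\dots,\omega_\ell]$, of degree bounded in terms of $r$ and $d$, with the following properties.

(i) Suppose that $p$ has no root with $\sum_lk_l\le N$. Then $F\ge0$ on $\W_N$, with equality only if all $\alpha_i\in\{0,\frac14\}$.

(ii) If $p$ has a root, some weight vector satisfies $0<\alpha_i\le\frac14$ for all $i$, $\omega_\alpha(-\frac18)=-\frac1{92}$, and $F(\alpha)<0$.

(iii) $F\ge0$ at equal weights, for every $N$.
\end{lemma}

\begin{proof}
Define
\[
w(a)=\frac{(1-4a)^{2r+2}}{\prod_{l=1}^\ell(1-a+av_l)},\qquad s_j=\sum_iw(\alpha_i)\alpha_i^j,\quad 2\le j\le2r+2.
\]
The numerator of $a^{j-2}w(a)$ has degree less than $\ell$. By partial fractions, each $s_j$ is a rational linear combination of $\omega_1,\dots,\omega_\ell$.

Unless all $\alpha_i\in\{0,\frac14\}$, both $s_2$ and $s_3$ are positive. In that case set
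\[
\beta=\frac{s_3}{2s_2},\qquad y_i=\frac{\alpha_i}{\beta},\qquad \nu(h)=\sum_iw(\alpha_i)h(y_i).
\]
Note that $\nu(y^j)=s_j\beta^{-j}$. Let $\chi(y)=\prod_{j=0}^r(y-j)^2$. For $3\le l\le r$, let $h_l$ be the polynomial of degree at most $2r+1$ with $h_l(j)=\delta_{jl}$ and $h_l'(j)=0$ for $0\le j\le r$, and let $I_l=[l-\frac12,l+\frac12)$. There is an integer $C\ge1$, depending only on $r$, such that
\begin{equation}\label{C}
|h_l(y)-\mathbf 1_{I_l}(y)|\le C\chi(y)\quad(y\in\R),\qquad |1-w(a)|\le Ca\,w(a)\quad(0\le a\le\tfrac18).
\end{equation}
The first bound holds because its left side vanishes to second order at $0,\dots,r$ and $\deg h_l<\deg\chi$. The second holds because $w(0)=1$ and $w$ is smooth and positive on $[0,\frac18]$.

Let $\|p\|_1$ be the sum of the absolute values of the coefficients of $p$. Put
\begin{gather*}
\mu_l=\nu(h_l),\qquad Y=1+\nu(y^2),\qquad \delta=\nu(\chi)+\beta Y,\\
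K=2(r+1)+2^ddC\|p\|_1,\qquad \Theta=p(\mu_3,\dots,\mu_r)^2+KY^d\delta-\tfrac14.
\end{gather*}
Since $y^2$ divides $\chi$ and each $h_l$, the quantity $\Theta$ is a polynomial in the $s_j$, $s_2^{-1}$ and $s_3^{-1}$. Choose $d_1$, depending only on $r$ and $d$, so that $F=(s_2s_3)^{d_1}\Theta$ is a polynomial in the $s_j$ divisible by $s_2$. Then $F=0$ if all $\alpha_i\in\{0,\frac14\}$. Otherwise $F$ has the sign of $\Theta$.

(i) Suppose $\Theta\le0$. Then $|p(\mu)|\le\frac12$ and $\beta\le\delta\le(4KY^d)^{-1}$. Let $k_l$ be the number of indices $i$ with $y_i\in I_l$. For these indices, $\alpha_i\le(r+1)\beta\le\frac18$ and $\alpha_i\le\beta y_i^2$. By \eqref{C},
\[
|\mu_l-k_l|\le C\nu(\chi)+C\beta\nu(y^2)\le C\delta\le1,\qquad k_l\le\nu(y^2)+C\beta\nu(y^2)\le Y.
\]
All coordinates of $\mu$ and $k$ thus lie in $[-2Y,2Y]$, so
\[
|p(\mu)-p(k)|\le d\|p\|_1(2Y)^{d-1}C\delta<\tfrac12.
\]
The integer $p(k)$ is therefore zero. Since $\sum_lk_l\le N$, this contradicts the hypothesis.

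(ii) Extend a root by $k_2=1$ and $k_1=\sum_{l\ge3}l^2(l-2)k_l$. The numbers $\sigma_j=\sum_{l=1}^rk_ll^j$ then satisfy $\sigma_3=2\sigma_2>0$. Let $b$ be the reciprocal of a large integer. Form a weight vector from
\begin{itemize}
\item one weight $a\in[\frac18,\frac14]$;
\item $k_l$ weights equal to $lb$, for each $1\le l\le r$;
\item $b^{-3}$ weights equal to $(1-a-\sigma_1b)b^3$.
\end{itemize}
With $\phi(a)=a^2/(1-\frac98a)$, the required equality is $\sum_i\phi(\alpha_i)=\frac2{23}=\phi(\frac14)$. The weights other than $a$ contribute a positive amount of size $O(b^2)$, uniformly in $a$. By the intermediate value theorem, the equality holds for some $a$. Since $\phi'\ge\frac14$ on $[\frac18,\frac14]$, this value satisfies $a=\frac14-O(b^2)$.

The weight $a$ now contributes $O(b^{4r+4})$ to $s_j$, and the last group contributes $O(b^{3j-3})$. Thus $s_j=b^j(\sigma_j+o(1))$ as $b\to0$. It follows that $\beta/b\to1$, $\mu_l\to k_l$, $\nu(\chi)\to0$ and $Y\to1+\sigma_2$. Hence $\Theta\to-\frac14$.

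(iii) For $N=4$ we have $F=0$. Otherwise all $y_i=2$, so $\mu=0$ and $\Theta\ge p(0)^2-\frac14>0$.
\end{proof}

\begin{remark}
Lemma \ref{lem:count} is a variant of the theorem of Debus and Schabert \cite{DS}, and we claim no novelty for encoding Diophantine equations by symmetric functions. The game requires the statistics \eqref{omega} in place of power sums. It also requires the strict positivity in (i), and a negative value on the prescribed hypersurface in (ii).
\end{remark}

\subsection{Construction of the model}

We construct two models in parallel, with parameters
\[
\text{Type I: }(v_0,\lambda_0,\kappa)=(-\tfrac18,\tfrac1{92},1),\qquad
\text{Type II: }(v_0,\lambda_0,\kappa)=(1,1,0).
\]
Type I is used in this section, and Type II in the next.

{\it The circuit.} Let $d_2$, depending only on $r$ and $d$, bound $\deg F+2$. Put $\tau=\ell d_2$, and choose a map $l:\{1,\dots,\tau\}\to\{1,\dots,\ell\}$ that takes each value $d_2$ times. For $1\le j\le\tau$, set $\lambda_j=1+j/\tau$ and $t_j=(\lambda_j+\omega_{l(j)})^{-1}$. There are computable rationals $c_P$ such that, as rational functions,
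\begin{equation}\label{Phi}
\Phi:=(\lambda_0+\omega_1)(1-\omega_1)\,F\prod_{j=1}^\tau t_j=\sum_{P\subseteq\{1,\dots,\tau\}}c_P\prod_{j\in P}t_j.
\end{equation}
To obtain them, pair each factor $\omega_l$ of each monomial with a different $t_j$ having $l(j)=l$, and use $\omega_{l(j)}t_j=1-\lambda_jt_j$.

Let $m=2^\tau+1$. Index the coordinates of $\R^m$ by the subsets $P$ and one further symbol $*$. For $P\ne\emptyset$ with largest element $j$, put
\[
\lambda_P=\lambda_j,\qquad v_P=v_{l(j)},\qquad P^-=P\setminus\{j\}.
\]
Give both $\emptyset$ and $*$ the values $\lambda_0$ and $v_0$. Let $\Lambda_0$ and $V_0$ be the resulting diagonal matrices, and let $E=e_\emptyset e_*^\top$. For $\ep>0$, define $V=V_0+\kappa\ep E$, and define $\Lambda$ by
\begin{equation}\label{Lambda}
\begin{gathered}
(\Lambda y)_\emptyset=\lambda_0y_\emptyset,\qquad
(\Lambda y)_P=\lambda_Py_P-\ep y_{P^-}\quad(P\ne\emptyset),\\
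(\Lambda y)_*=\lambda_0y_*-\sum_Pc_P\ep^{\tau+1-|P|}y_P.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:diag}
We have $\Lambda=S\Lambda_0S^{-1}$, where $S=I+O(\ep)$ has computable entries in $\QQ[\ep]$. The block of $S$ on the coordinates $(\emptyset,*)$ is $\left[\begin{smallmatrix}1&0\\-\ep&1\end{smallmatrix}\right]$.
\end{lemma}

\begin{proof}
Take $e_*$ as column $*$. Define column $P$ by $y_P=1$ and
\[
y_{P\cup P'}=\prod_{j\in P'}\frac{\ep}{\lambda_j-\lambda_P}
\]
whenever all elements of $P'$ exceed all elements of $P$. Its remaining subset coordinates are zero. Then $\Lambda y=\lambda_Py$ holds in every row except possibly row $*$.

If $P\ne\emptyset$, then $\lambda_P\ne\lambda_0$, and row $*$ determines $y_*=O(\ep)$. If $P=\emptyset$, row $*$ reads $\ep^{\tau+1}\Phi(-\lambda_0,\dots,-\lambda_0)=0$. This holds because of the factor $\lambda_0+\omega_1$ in \eqref{Phi}. Thus $y_*$ is free, and we choose $y_*=-\ep$. If subsets are ordered by size and $*$ comes last, $S$ is triangular with unit diagonal.
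\end{proof}

{\it The cost matrices.} Set
\begin{equation}\label{SGH}
\Sigma=2V^{-1}SV_0^2S^\top V^{-\top},\qquad H=2SV_0^2\Lambda_0^{-1}S^\top,\qquad G=I-V^\top.
\end{equation}
Both $\Sigma$ and $H$ are positive definite, and Lemma \ref{lem:diag} gives
\begin{equation}\label{key}
V\Sigma V^\top=\Lambda H.
\end{equation}
For small $\ep$, put $Q'=\Sigma-I$, $G'=(Q')^{-1}\Sigma G$ and $Q''=G^\top\Sigma G+H-G'^\top Q'G'$. The model has state dimension $n_0=2m$, which does not depend on $p$. Its data are
\begin{equation}\label{fixed}
T=1,\qquad A=I_{2m},\qquad B=\begin{bmatrix}I_m\\0\end{bmatrix},\qquad R=I_m,\qquad f=0,\qquad\bar\xi=0,
\end{equation}
\begin{equation}\label{QG}
Q=\begin{bmatrix}Q'&0\\0&Q''\end{bmatrix},\qquad \Gamma=\begin{bmatrix}G'&0\\I&0\end{bmatrix}.
\end{equation}

\begin{lemma}\label{lem:eps}
One can compute a rational $\ep>0$ such that:

(a) $Q>0$ and $2\|\Sigma G\|+\|G^\top\Sigma G+H\|<10$;

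(b) for Type I and $z\in[0,\frac1{13}]\cup[\frac1{12},1]$, the matrix $\mathcal A(z)=(I-zG^\top)\Sigma(I-G)+zH$ has no eigenvalue in $(-\infty,0]$;

(c) for Type II, \eqref{M} holds and $\ep^{\tau+1}\sum_P|c_P|<1$.
\end{lemma}

\begin{proof}
For rational $\ep$, these conditions can be checked by Tarski's decision procedure for the real field \cite{Tarski}. It therefore suffices to prove them for all small $\ep>0$.

At $\ep=0$ we have $\Sigma=2I$, and $G,H$ are diagonal with entries $\gamma=1-v$ and $h=2v^2/\lambda$. For the coordinates $\emptyset,*$ of Type I, $(\gamma,h)=(\frac98,\frac{23}8)$. In all other cases, $0\le\gamma\le\frac18$ and $\frac34<h\le2$. Hence $Q'=I$, and $Q''$ has diagonal entries $q=h-2\gamma^2>0$. The sum of norms in (a) is at most $\frac92+\frac{81}{32}+\frac{23}8<10$. This proves (a) by continuity.

For Type II at $\ep=0$, the matrix $Q(I-\Gamma)$ is a direct sum of blocks $\left[\begin{smallmatrix}1-2\gamma&0\\-q&q\end{smallmatrix}\right]$. Their symmetric parts are positive definite, because $1-2\gamma\ge\frac34>\frac q4$. This proves (c).

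For (b), identity \eqref{key} gives
\[
\mathcal A(z)=\big[\big((1-z)V^{-1}+zI\big)\Lambda+zI\big]H.
\]
At $\ep=0$ this matrix is diagonal, with entries $2v(1-z)+z(2v^2+h)$. The entries at $\emptyset$ and $*$ equal $\vartheta(z)=\frac{101}{32}z-\frac14$, and the others are positive on $[0,1]$. Since $\vartheta>0$ on $[\frac1{12},1]$, continuity settles that interval.

On $[0,\frac1{13}]$ we have $-\frac14\le\vartheta<0$. On the coordinates $(\emptyset,*)$, the first-order terms in $\ep$ of $V^{-1}$, $\Lambda$ and $H$ are $-E/v_0^2$, $0$ and $-h(E+E^\top)$, respectively. Also $\lambda_0h=2v_0^2$. The corresponding block of $\mathcal A(z)$ is thus
\[
\vartheta I+\ep\mathcal K(z)+O(\ep^2),\qquad
\mathcal K(z)=\begin{bmatrix}0&-\vartheta-2(1-z)\\-\vartheta&0\end{bmatrix}.
\]
The two nonzero entries of $\mathcal K$ have opposite signs. Its eigenvalues therefore stay a positive distance from the real axis on this compact interval.

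Suppose $\mu\le0$ is an eigenvalue of $\mathcal A(z)$. The complementary diagonal block of $\mathcal A(z)-\mu I$ has a uniformly bounded inverse, and the off-diagonal blocks are $O(\ep)$. Taking the Schur complement shows that $(\mu-\vartheta)/\ep$ is a real eigenvalue of $\mathcal K(z)+O(\ep)$. This is impossible for small $\ep$.
\end{proof}

Fix such an $\ep$. Since $Q>0$ and $(x,x')\mapsto Bx-\Gamma Bx'=(x-G'x',-x')$ is invertible, each $b\in\QQ^m$ determines $\zeta(b)\in\QQ^{2m}$ by
\[
\zeta(b)^\top Q(Bx-\Gamma Bx')=b^\top\Sigma(x-Gx')\quad\text{for all }x,x'\in\R^m.
\]
Expanding the squares gives, for real $\theta$ and a constant $c_b$,
\begin{equation}\label{square}
\|Bx-\Gamma Bx'-\theta\zeta(b)\|_Q^2+\|x\|^2=\|x-Gx'-\theta b\|_\Sigma^2+\|x'\|_H^2+c_b\theta^2.
\end{equation}

\subsection{MF games for the $N$ followers}

By \eqref{fixed}, the mean states have the form $\bar x_i=BX_i$, with $\bar u_i=\dot X_i-X_i$. Here $X_i$ ranges over all functions in $H^1(0,1;\R^m)$ with $X_i(0)=0$.

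\begin{lemma}\label{lem:static}
Suppose $\Gamma_1\bar x_0+\eta=\theta(t)\zeta(b)$, and let $\theta_1=3\int_0^1t\theta(t)\,dt$. For every solution of \eqref{mean}, the vectors $a_i=3\int_0^1tX_i(t)\,dt$ satisfy
\begin{equation}\label{static}
(I-\alpha_iG^\top)\Sigma(a_i-Ga\av-\theta_1b)+\alpha_iHa\av=0\quad\text{for all }i.
\end{equation}
If $\theta(t)=t\theta_1$, the solutions of \eqref{mean} are exactly $X_i=ta_i$ with $(a_i)$ solving \eqref{static}. In particular, $\alpha$ is regular if and only if the coefficient matrix of \eqref{static} is nonsingular.
\end{lemma}

\begin{proof}
Put $\mathcal E(X)=\int_0^1\|\dot X\|^2dt-\|X(1)\|^2$. Then $\int_0^1\|\dot X-X\|^2dt=\mathcal E(X)+\int_0^1\|X\|^2dt$. By \eqref{square}, up to a term that the followers cannot affect,
\begin{equation}\label{Jbar}
2\bar J_i=\mathcal E(X_i)+\int_0^1\Big[\|X_i-GX\av-\theta b\|_\Sigma^2+\|X\av\|_H^2\Big]dt.
\end{equation}
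Write $X_i=ta_i+Z_i$, so that $\int_0^1tZ_i\,dt=0$. The function $X_i-tX_i(1)$ vanishes at both endpoints, and its derivative has squared norm $\mathcal E(X_i)$. Wirtinger's inequality gives
\begin{equation}\label{gap}
\mathcal E(X_i)=\mathcal E(Z_i)\ge\pi^2\|Z_i-tZ_i(1)\|^2\ge\pi^2\|Z_i\|^2.
\end{equation}
Thus \eqref{Jbar} is a function of the $a_j$ plus a function of the $Z_j$. Stationarity in $a_i$ is \eqref{static}.

If $\theta=t\theta_1$, the stationarity conditions for the $Z_i$ are homogeneous. Choose $i$ with $\|Z_i\|$ largest, and test its condition with $Z_i$:
\[
\mathcal E(Z_i)+\|Z_i\|_\Sigma^2=\langle\Sigma GZ\av,Z_i\rangle+\alpha_i\langle\Sigma GZ_i,Z_i\rangle-\alpha_i\langle(G^\top\Sigma G+H)Z\av,Z_i\rangle.
\]
We have $\|Z\av\|\le\|Z_i\|$ and $\Sigma>I$. By \eqref{gap} and Lemma \ref{lem:eps}(a), $(\pi^2+1)\|Z_i\|^2\le10\|Z_i\|^2$. Hence all $Z_j$ vanish. The last assertion is the case $\theta=0$.
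\end{proof}

We now solve \eqref{static}. The matrices $C_i=I-\alpha_iG^\top=(1-\alpha_i)I+\alpha_iV$ are invertible, except when the model is of Type I and $\alpha_i=\frac89$. Exclude this case for the moment. Multiply \eqref{static} by $\alpha_iVC_i^{-1}$, sum over $i$, and use \eqref{key}. For $y=Ha\av$ we get
\begin{equation}\label{agg}
\big(\Lambda+\omega_\alpha(V)\big)y=\theta_1V\Sigma b.
\end{equation}
Since $E$ commutes with $V_0$ and $E^2=0$, we have $\omega_\alpha(V)=\omega_\alpha(V_0)+\kappa\ep\omega_\alpha'(v_0)E$.

Choose $b$ so that $V\Sigma b=\varphi_\emptyset e_\emptyset+\varphi_*e_*$. The rows $P\ne\emptyset$ of \eqref{agg} give $y_P=\ep^{|P|}\prod_{j\in P}t_j\cdot y_\emptyset$. By \eqref{Phi}, the remaining two rows are
\begin{equation}\label{two}
\begin{bmatrix}g&\kappa\ep\omega_\alpha'(v_0)\\-\ep^{\tau+1}\Phi(\alpha)&g\end{bmatrix}
\begin{bmatrix}y_\emptyset\\y_*\end{bmatrix}
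=\theta_1\begin{bmatrix}\varphi_\emptyset\\ \varphi_*\end{bmatrix},\qquad g=\lambda_0+\omega_\alpha(v_0).
\end{equation}
The determinant of this matrix is
\begin{equation}\label{D}
\mathcal D(\alpha)=g^2+\kappa\ep^{\tau+2}\omega_\alpha'(v_0)\Phi(\alpha).
\end{equation}

The coefficient matrix of \eqref{static} has blocks $\delta_{ij}C_i\Sigma+(\alpha_iH-C_i\Sigma G)\alpha_j$. By the identity $\det(I+XY)=\det(I+YX)$, its determinant is
\begin{equation}\label{det}
\prod_i\det(C_i\Sigma)\cdot\frac{\det H}{\det(V\Sigma)}\cdot\det\big(\Lambda+\omega_\alpha(V)\big)
=\varpi(\alpha)\prod_i(1-\alpha_i+\alpha_iv_0)^2\,\mathcal D(\alpha).
\end{equation}
Here $\varpi$ is continuous and positive on all of $\W_N$. Indeed, it is a positive constant times the product of the factors $1-\alpha_i+\alpha_iv_P$ and $\lambda_P+\omega_\alpha(v_P)$ with $P\ne\emptyset$.

Under (A3), the followers' Riccati hypothesis in \cite[Theorem 3.2]{CSW} amounts to solvability on $[0,T]$ of
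\begin{equation}\label{ric}
\dot\Pi+A^\top\Pi+\Pi A-\Pi BR^{-1}B^\top\Pi+(I-z\Gamma)^\top Q(I-\Gamma)=0,\qquad\Pi(T)=0,
\end{equation}
with $z=1/N$. The value $z=0$ corresponds to the limiting MF game. We can now state the main result.

\begin{theorem}\label{thm:main}
There is an even integer $n_0$ with the following property. Consider models of dimension $n_0$ with the data \eqref{fixed}, $\Gamma_1=0$, and constant rational $Q>0$, $\Gamma$ and $\eta$. The noise coefficients and the leader's data may be fixed arbitrarily under {\rm(A1)--(A3)}. No algorithm, given $(Q,\Gamma,\eta)$, distinguishes the following two cases.

(i) {\rm(PW)} is well posed for every $N$ and every $\alpha\in\W_N$.

(ii) For some $N$ and some $\alpha\in\W_N$ with positive real entries, the followers have no equilibrium, whatever the leader's strategy.

This remains true among models for which {\rm(PG)} is well posed for every $N$, and \eqref{ric} is solvable for $z=0$ and every $z=1/N$.
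\end{theorem}

\begin{proof}
Given $p$, take the Type I model with $b=(V\Sigma)^{-1}e_*$ and $\eta=\zeta(b)$. Then $\theta\equiv1$, $\theta_1=\frac32$ and $(\varphi_\emptyset,\varphi_*)=(0,1)$. By \eqref{Phi}, $\Phi$ vanishes if some $\alpha_i=1$, and otherwise has the sign of $F$.

{\it Step 1: equal weights.} Here $g=\frac1{92}-\frac1{8N-9}\ne0$, and $\Phi\ge0$ by Lemma \ref{lem:count}(iii). Thus $\mathcal D>0$. By \eqref{det} and Lemmas \ref{lem:static} and \ref{lem:red}, (PG) is well posed.

By Radon's lemma \cite{AFIJ}, \eqref{ric} is solvable unless system \eqref{bvp} with $j=1$ has a nonzero solution with $x(t_0)=0$ and $\psi(1)=0$, for some $t_0\in[0,1)$. Such a solution has $x=BX$ with $X\not\equiv0$. From \eqref{QG} we get $I+B^\top M_1(z)B=\mathcal A(z)$. Eliminating $\psi$ gives
\[
-\ddot X+\mathcal A(z)X=0,\qquad X(t_0)=0,\qquad\dot X(1)=X(1).
\]
With these boundary conditions, the scalar operator $-d^2/dt^2$ is self-adjoint with discrete spectrum. It is nonnegative, since its form $\int_{t_0}^1\dot X^2dt-X(1)^2$ is nonnegative by Cauchy--Schwarz. Expanding $X$ in its eigenfunctions produces an eigenvalue of $\mathcal A(z)$ in $(-\infty,0]$. Lemma \ref{lem:eps}(b) excludes this for $z=0$ and all $z=1/N$.

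{\it Step 2: if $p$ has no root with $\sum_lk_l\le N$, every $\alpha\in\W_N$ is regular.} By Lemma \ref{lem:count}(i), $\Phi\ge0$ on $\W_N$. Suppose first that no weight equals $\frac89$. By \eqref{omega2}, $\omega_\alpha'(v_0)\Phi(\alpha)>0$ unless some $\alpha_i=1$ or all $\alpha_i\in\{0,\frac14\}$. In these two cases $g=\frac{93}{92}$ and $g=-\frac3{92}$, respectively. So $\mathcal D(\alpha)>0$ in every case.

If $\alpha_i=\frac89$, no other weight has this value. Approach $\alpha$ through points of $\W_N$ with no weight equal to $\frac89$. Along them $\mathcal D\ge g^2$, and $(1-\frac98\alpha_i)g\to(\frac89)^2v_0\ne0$. By \eqref{det} and continuity, the determinant of \eqref{static} is positive at $\alpha$ as well.

{\it Step 3: if $p$ has a root, case (ii) holds.} At the vector of Lemma \ref{lem:count}(ii), we have $g=0$ and $\Phi<0$, so $\mathcal D<0$. Join this vector by a segment to the equal-weight vector of the same length, where $\mathcal D>0$. All weights on the segment lie in $(0,\frac14]$, so $\mathcal D$ is continuous there and vanishes at some point.

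At that point the matrix in \eqref{two} is singular, and its first row is nonzero because $\omega_\alpha'(v_0)>0$. Its second row is therefore a multiple of the first. The right side is $(0,\frac32)^\top$, so \eqref{two} has no solution. By Lemmas \ref{lem:static} and \ref{lem:red}, the followers have no equilibrium.

Thus (i) holds if $p$ has no root, and (ii) holds if it has one. The data are computable from $p$, so an algorithm distinguishing the two cases would decide whether $p$ has a root.
\end{proof}

\begin{corollary}\label{cor}
Among the models of Theorem \ref{thm:main}, no computable function of the data bounds the least $N$, when one exists, at which {\rm(PW)} fails to be well posed for some weights. Also, no algorithm halts on exactly those models that satisfy (i).
\end{corollary}

\begin{proof}
By Step 2, such a bound would bound the size of the smallest root of $p$. An algorithm as in the second assertion, run alongside a search for roots, would decide whether $p$ has one.
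\end{proof}

\begin{remark}
Consequently, any sound system of machine-checkable sufficient conditions for (i) misses some model that satisfies (i). Regularity does not involve $\Gamma_1$, so well-posedness for all weights is also undecidable for any other fixed $\Gamma_1$. We took $\Gamma_1=0$ only to exclude an equilibrium for {\it every} strategy of the leader.
\end{remark}

\section{LQ Stackelberg MF teams}

The failures in Theorem \ref{thm:main} occur on a hypersurface of real weight vectors. We now return to equal weights and obtain an undecidable problem that involves no failure of existence or uniqueness.

\subsection{MF teams for the $N$ followers}

Take the Type II model with $b=(V\Sigma)^{-1}e_\emptyset$. Let $\mathbf e$ be the first coordinate vector of $\R^{2m}$, and set
\begin{equation}\label{leader}
\begin{gathered}
A_0=I,\quad B_0=B,\quad Q_0=I,\quad R_0=I,\quad \eta_0(t)=t\mathbf e,\\
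\eta=f_0=0,\quad D=D_0=0,\quad \xi_i=0\quad(0\le i\le N),
\end{gathered}
\end{equation}
together with
\[
\Gamma_1=\zeta(b)\mathbf e^\top,\qquad\Gamma_0=\mathbf e\,e_*^\top HB^\top.
\]
By Lemma \ref{lem:eps}(c) and Theorem \ref{thm:mono}, (PT) is well posed for every partition.

Let $\alpha_i=N_i/N$ be the relative sizes of the teams. Lemma \ref{lem:static} applies with $\theta=\mathbf e^\top\bar x_0$. Now $\kappa=0$ and $(\varphi_\emptyset,\varphi_*)=(1,0)$, so \eqref{two} gives
\begin{equation}\label{rho}
e_*^\top Ha\av=y_*=\rho(\alpha)\theta_1,\qquad\rho(\alpha)=\frac{\ep^{\tau+1}\Phi(\alpha)}{(1+\omega_\alpha(1))^2}.
\end{equation}
Since $0<t_j\le1$, we have $|\Phi|\le\sum_P|c_P|$. Hence $|\rho|<1$ by Lemma \ref{lem:eps}(c).

\subsection{Optimal cost of the leader}

With the data \eqref{leader}, the centered parts of all optimal controls vanish. The leader's cost satisfies
\[
2J_0\ge\mathcal E(\theta)+\int_0^1\Big[\big(\theta-e_*^\top HX\av-t\big)^2+\theta^2\Big]dt
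\ge\frac13\Big[\big((1-\rho)\theta_1-1\big)^2+\theta_1^2\Big].
\]
The first inequality discards the other coordinates of $x_0$ and $u_0$. The second uses $\mathcal E\ge0$, orthogonal projection onto the function $t$, and \eqref{rho}. By Lemma \ref{lem:static}, both are equalities when $x_0(t)=t\theta_1\mathbf e$. Minimizing over $\theta_1$ gives the leader's optimal cost
\begin{equation}\label{value}
J_0^*=\frac1{6\big(1+(1-\rho(\alpha))^2\big)}.
\end{equation}

\begin{theorem}\label{thm:team}
Consider noise-free models of dimension $n_0$ with equal weights, the data \eqref{fixed} and \eqref{leader}, and rational $Q>0$, $\Gamma$, $\Gamma_0$, $\Gamma_1$. No algorithm decides whether there exist a population size $N$ and a partition for which the leader's optimal cost in {\rm(PT)} is strictly smaller than in {\rm(PS)}.

This remains true among models that satisfy \eqref{M} and in which, for every $N$, the leader's optimal cost equals $\frac1{12}$ in {\rm(PS)} and is at least $\frac1{12}$ in {\rm(PG)}.
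\end{theorem}

\begin{proof}
Use the model just constructed from $p$. Since $|\rho|<1$, \eqref{rho} and \eqref{value} show that $J_0^*-\frac1{12}$ has the sign of $\Phi(\alpha)$. For a single team, $\omega_1=1$ and $\Phi=0$. For teams of size one, $\Phi\ge0$ by Lemma \ref{lem:count}(iii). The model therefore has the additional properties stated.

If $p$ has no root, Lemma \ref{lem:count}(i) gives $J_0^*\ge\frac1{12}$ for every partition. If $p$ has a root, then $\Phi<0$ at the positive vector of Lemma \ref{lem:count}(ii). By continuity, $\Phi<0$ at some positive rational weight vector $\alpha$. Let $N$ be a common denominator of its entries. Teams of sizes $N\alpha_i$ then give $J_0^*<\frac1{12}$. Thus a better partition exists exactly when $p$ has a root.
\end{proof}

\section{Examples}

Two scalar examples show that Theorem \ref{thm:equal} needs both the dependence on $n$ and an arithmetic hypothesis on the data.

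\begin{example}
Fix an integer $N_0\ge2$. Take $n=1$, $T=A=B=R=1$, $\Gamma=\frac32$ and $Q=4N_0/(2N_0-3)\le8$. The equation $u+L^*MLu=0$ is the stationarity condition for $\mathcal E(X)+(1+M)\|X\|^2$. By \eqref{gap}, when $1+M>-\pi^2$ it has a nonzero solution exactly if $1+M=0$. Here
\[
1+M_1(1/N)=1-\frac Q2\Big(1-\frac3{2N}\Big)\ge-3,
\]
and this vanishes only at $N=N_0$. Also $M_2(1/N)>0$ for $N\ge2$. So $N_0$ is the only exceptional size. Direct sums realize any set of $n$ integers greater than one as the exceptional set in dimension $n$. Thus $c(n)\ge n$.
\end{example}

\begin{example}
Fix an integer $K\ge1$, and put $d_j=4K^2-(2j+1)^2$ for $0\le j<K$. Take $n=1$, $A=0$, $B=Q=R=1$, $\Gamma=\prod_jd_j$ and $T=\pi K/\sqrt{\Gamma-1}$. For the integer $N=4K^2\Gamma/d_j$, we have $M_1(1/N)=-c^2$ with $cT=(2j+1)\pi/2$. Then $u_i=\cos ct$ solves \eqref{hom}. With a real horizon, a scalar model can therefore have arbitrarily many exceptional sizes.
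\end{example}

\section{Conclusions}

For rational data, the Riccati hypotheses of \cite{CSW} can be replaced by an algorithm that settles well-posedness for all population sizes at once. No such algorithm exists for the weighted averages proposed there. Nor can an algorithm determine whether full cooperation is best for the leader among all divisions into teams, even when monotonicity makes every problem well posed. The dimension $n_0$ in our construction is very large, and we have not tried to reduce it. We do not know whether these problems are decidable in small dimensions, or whether the existence problem stays undecidable when the weights are restricted to rational numbers.

\end{document}
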